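# On the Cost of Asymmetry in Approximating the Maximum of a Semi-Lipschitz Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the certified maximization of a semi-Lipschitz function on a convex body in $\mathbb R^n$, for an asymmetric norm with $p(-x)\le\lambda p(x)$. Evaluations are confined to the body, and the known semi-Lipschitz constant exceeds the true one by at least a fixed factor. For fixed $n\ge3$ we prove that the best sequential method needs, in the worst case, on the order of $\lambda^{(n-2)/2}$ times as many evaluations as the smallest certificate. The lower bound also holds for randomized methods. For Mustăţa's method the corresponding factor has order $\lambda^n$.

**Mathematics Subject Classification (2020).** Primary 90C26; Secondary 68W25, 52A27.

**Keywords.** Asymmetric norm, semi-Lipschitz functions, global optimization, lower bounds, Macbeath regions.

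## 1. Introduction

Finitely many values of a function with bounded slopes give an upper bound for its maximum. A sequential method can therefore be judged by comparing its number of evaluations with the least number of values that give a bound of the required accuracy.

For Lipschitz functions much is known about this comparison. On an interval, the method of Piyavskii [13] and Shubert [16] loses only a constant factor (Hansen, Jaumard and Lu [6]). In several variables, upper bounds were obtained in [3] and [2]. When the known Lipschitz constant exceeds the true one by a fixed factor, they were shown in [2] to be optimal up to a logarithm. Zhao [17] recently removed the logarithm on the cube, so there too the loss is a constant in each dimension.

Mustăţa [9] extended the Piyavskii–Shubert method to semi-Lipschitz functions on quasi-metric spaces and studied its convergence. A one-sided slope condition also appears, for noisy observations and with a thickness assumption on the domain, in [14]. To our knowledge, the effect of asymmetry on the above comparison in several variables has not been determined. The packing argument of [3] gives a factor of order $\lambda^n$, where $\lambda$ measures the asymmetry.

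We determine how far this factor can be lowered on convex bodies in dimension $n\ge3$, under the same margin assumption as in [2] and [17]. The method of [9] can really lose $\lambda^n$ (Theorem 2.1). Every method can be made to lose $\lambda^{(n-2)/2}$, even when a single well-placed evaluation gives the required bound (Theorem 2.2). A method based on centroids never loses more than this order (Theorem 3.3). Thus in $\mathbb R^3$ the factor $\lambda^3$ can be improved to $\sqrt\lambda$, and no further.

The setting is as follows. Let $p:\mathbb R^n\to[0,\infty)$ be subadditive and positively homogeneous, and vanish only at $0$. We say that this asymmetric norm has *asymmetry at most* $\lambda\ge1$ if $p(-x)\le\lambda p(x)$ for all $x$. Put
$$d(x,y)=p(x-y),\qquad \|x\|=\max\{p(x),p(-x)\}.$$
The closed unit balls $K$ of $p$ and $B$ of $\|\cdot\|$ satisfy $B\subset K\subset\lambda B$. The Euclidean norm is denoted by $|\cdot|$.

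Let $Y\subset\mathbb R^n$ be a convex body. For $f:Y\to\mathbb R$, let $\|f|_d$ be the least $L\ge0$ such that $f(x)-f(y)\le Ld(x,y)$ on $Y$, and let $M_f=\max_Yf$. We normalize the known bound for $\|f|_d$ to $1$. For a finite nonempty $Z\subset Y$ put
$$U_Z(y)=\min_{z\in Z}\{f(z)+d(y,z)\},\qquad y\in Y.$$
This is the largest extension of $f|_Z$ with semi-Lipschitz constant $1$ (see [9]). So $\max_YU_Z$ is the best upper bound for $M_f$ that follows from these data.

**Definition 1.1.** Let $\varepsilon>0$. A set $Z$ is an *$\varepsilon$-certificate* if $\max_YU_Z\le M_f+\varepsilon$. The least size of an $\varepsilon$-certificate is denoted by $N(f,\varepsilon)$.

A *sequential method* chooses evaluation points in $Y$, using $p$, $Y$, $\varepsilon$, the values already seen and possibly a random seed. Its *cost* is the number of evaluations made until the set $Z$ of evaluated points satisfies
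$$\max_YU_Z\le\max_Zf+\varepsilon.\tag{1.1}$$

The cost of every method is at least $N(f,\varepsilon)$.

Throughout, $\kappa\in(0,1)$ is fixed and $\|f|_d\le\kappa$. Unless stated otherwise, $n\ge3$, and $c,C$ are positive constants that depend only on $n$ and $\kappa$ and may change from line to line.

Put $r(z)=M_f+\varepsilon-f(z)$. Then $Z$ is an $\varepsilon$-certificate exactly when the balls $z+r(z)K$, $z\in Z$, cover $Y$. As in the symmetric case (compare [17, Lemma 1]), the margin is used through the inequality
$$r(y)\ge r(z)-\kappa d(y,z)\ge(1-\kappa)r(z),\qquad y\in Y\cap(z+r(z)K).\tag{1.2}$$

## 2. Results

The method of [9] starts from $Z_0=\{\theta\}$, where $\theta\in Y$. It chooses a point $y_k$ at which $U_{Z_k}$ attains its maximum $M_k$, and puts $Z_{k+1}=Z_k\cup\{y_k\}$.

**Theorem 2.1.** *Let $n\ge2$.*

(a) *If $p$ has asymmetry at most $\lambda$ and $\|f|_d\le\kappa$, the method of [9] has cost at most $C\lambda^nN(f,\varepsilon)$.*

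(b) *For every $\lambda\ge2n$ there is a norm of asymmetry at most $\lambda$ with the following property. For $Y=[0,1]^n$, $\theta=(1,\dots,1)$, $f=0$ and $\varepsilon=1/2$, one has $N(f,\varepsilon)\le2^n$, while the cost is at least $c\lambda^n$, however ties are broken.*

*Proof.* (a) We follow the packing argument of [3]. Suppose that $x'$ is evaluated after $x$, while (1.1) still fails. Then $f(x)+d(x',x)\ge\max\{M_f,f(x)+\varepsilon\}$, so $\|x'-x\|\ge r(x)/2$.

By (1.2), the evaluated points in a ball $z+r(z)K\subset z+\lambda r(z)B$ have mutual distances at least $(1-\kappa)r(z)/2$. Comparing volumes, there are at most $(1+4\lambda/(1-\kappa))^n$ of them. Now sum over the points $z$ of a smallest certificate.

(b) Let $\Lambda=\lambda/(2n)$, let $m(x)$ be the mean of the coordinates of $x$, and put
$$p(x)=\max\{\Lambda x_1,\dots,\Lambda x_n,-m(x)\}.$$
If $p(x)\le1$, then $-2n\le x_i\le1$ for all $i$, so $p(-x)\le\lambda$. The set $\{1/2,1\}^n$ is a $1/2$-certificate.

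Since $d(y,\theta)=1-m(y)$ on $Y$, we have $M_j\le1-m(y_j)$ for every $j$. Suppose that $M_k\le1/2$, and take $y\in[0,1/4]^n$. Let $l\le k$ be the first index with $M_l<1-m(y)$. Then $U_{Z_l}(y)<d(y,\theta)\le1$, so $d(y,y_j)<1$ for some $j<l$. Hence all coordinates of $y_j-y$ are at least $-1/\Lambda$.

By the choice of $l$, we also have $m(y_j)\le1-M_j\le m(y)$. So all coordinates of $y_j-y$ have modulus at most $n/\Lambda$. Thus $k$ cubes of side $2n/\Lambda$ cover $[0,1/4]^n$, and $k\ge(\Lambda/(8n))^n$. □

The next theorem limits every possible improvement.

**Theorem 2.2.** *For every sufficiently large $\lambda$ there are a norm $p$ of asymmetry at most $\lambda$ and an integer $T\ge c\lambda^{(n-2)/2}$ with the following properties.*

(a) *There are a convex body $Y$, a number $\varepsilon>0$ and a finite family of functions on $Y$ with*
$$\|f|_d\le\kappa,\qquad M_f=0,\qquad N(f,\varepsilon)=1,$$
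*such that every sequential method, on some member of the family, has cost greater than $T$ with probability at least $1/2$.*

(b) *There are a convex body $Y'$, a number $\delta\ge c\lambda^{-n/2}$ and a finite family of functions on $Y'$ with*
$$\|f|_d\le\kappa,\qquad N(f,\varepsilon)\le C\log(1/\varepsilon)\quad\text{for all }0<\varepsilon\le1/2,$$
*such that every sequential method, on some member of the family, still has $\max_{Y'}U_Z\ge M_f+\delta$ after $T$ evaluations with probability at least $1/2$.*

*Proof.* Write $x=(v,t)\in\mathbb R^{n-1}\times\mathbb R$. Put $\Lambda=\kappa\lambda/4$, and assume $\Lambda\ge1+24/\kappa$. Define
$$h(x)=|v|-t,\qquad p(x)=\max\Big\{t+\Lambda h(x)^+,\ \frac\Lambda\kappa h(x)^+\Big\},\qquad f_0=(\Lambda-1)h.$$
The functions $h$ and $p$ are sublinear, and $p(x)>0$ for $x\ne0$. If $p(x)\le1$, then $|t|\le1$ and $|v|\le2$, so $p(-x)\le4\Lambda/\kappa=\lambda$. Moreover,
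$$f_0(x)-f_0(y)\le\Lambda h(x-y)^+\le\kappa d(x,y).$$

(a) Let $Y$ be the cone $\{|v|\le t\le1\}$. We first show that a value of $f_0$ gives little information about its rim. Let $y=(w,1)$ with $|w|=1$, and let $x=(v,t)$ with $|v|\le1$. Then
$$
\begin{aligned}
f_0(x)+d(y,x)&\ge(\Lambda-1)(|v|-t)+(1-t)+\Lambda(|w-v|-1+t)\\
&=1-|v|+\Lambda\big(|w-v|-(1-|v|)\big).
\end{aligned}
$$
For $v=0$ the last expression is $1$. For $v\ne0$ and $e=v/|v|$,
$$|w-v|-(1-|v|)=\frac{|v|\,|w-e|^2}{|w-v|+1-|v|}\ge\frac12|v|\,|w-e|^2.$$
Consequently,
$$f_0(x)+d(y,x)<1\quad\Longrightarrow\quad v\ne0\ \text{ and }\ |w-e|^2<2/\Lambda.\tag{2.1}$$
This confines $w$ to a cap of $S^{n-2}$ of normalized measure at most $C\Lambda^{-(n-2)/2}$. Choose $T=\lfloor c\Lambda^{(n-2)/2}\rfloor$ so that $T$ such caps cannot cover the sphere. For large $\lambda$ we have $T\ge1$.

Next we hide a useful point on the axis. Put
$$\delta=\frac{\kappa}{8\Lambda T},\qquad\tau_j=\frac\kappa{2\Lambda}+2j\delta,\qquad z_j=(0,\tau_j),\qquad 1\le j\le2T,$$
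so that $\kappa/2\le\Lambda\tau_j\le\kappa$. Define on $\mathbb R^n$
$$f_j(x)=\min\{f_0(x),\ f_0(z_j)-\delta+\kappa d(x,z_j)\}.$$
As a minimum of two functions with semi-Lipschitz constant $\kappa$, it satisfies $\|f_j|_d\le\kappa$.

Suppose that $f_j(x)<f_0(x)$, and put $u=h(x-z_j)=h(x)+\tau_j$. Then $(\Lambda-1)u+\delta>\Lambda u^+$, which forces $|u|<\delta$. So $f_j=f_0$ outside the set
$$V_j=\{x:|h(x)+\tau_j|<\delta\}.$$
These sets are pairwise disjoint and do not contain $0$. In particular, $M_{f_j}=f_j(0)=0$.

For $y\in Y$ we have $h(y-z_j)\le\tau_j$ and $\Lambda\tau_j/\kappa\le1$. Therefore
$$d(y,z_j)\le1+(\Lambda-1)\tau_j,\qquad\text{that is,}\qquad f_j(z_j)+d(y,z_j)\le1-\delta.\tag{2.2}$$
Hence $N(f_j,\varepsilon)=1$ for $\varepsilon=1-\delta$.

Fix the random seed of a method and run it on $f_0$ for $T$ evaluations. At least $T$ of the $2T$ sets $V_j$ contain no evaluation point. For each such $j$, the run on $f_j$ is identical to the run on $f_0$. By (2.1), it leaves a point of the rim with $U_Z\ge1>\varepsilon$. Averaging over the seed, we find one $j$ for which this happens with probability at least $1/2$.

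(b) Keep the same $T$ and $\delta$. Put $L=1+2/\kappa$ and
$$Y'=\{|v|\le t,\ |v|\le\kappa(L-t)/2\},\qquad\ell(x)=1-\delta-\kappa(L-t).$$
Let $F_j=\max\{f_j,\ell\}$ for $0\le j\le2T$. Then $\|F_j|_d\le\kappa$, and $M_{F_j}=1-\delta$ is attained at $(0,L)$.

We have $Y'\cap\{t\le1\}=Y$, and $|v|\le1$ on $Y'$. Also $F_0\ge f_0$, and $F_j=F_0$ outside $V_j$. So the last paragraph of (a) applies to $F_1,\dots,F_{2T}$ and gives $\max U_Z\ge1=M_{F_j}+\delta$.

It remains to construct small certificates. We have $\ell(z_j)\le-1-\delta\le f_j(z_j)$, so $F_j(z_j)=f_j(z_j)$. If $y=(v,t)\in Y'$ and $1\le t\le1+\Lambda\tau_j$, then $h(y-z_j)\le1-t+\tau_j$, and by convexity in $t$,
$$t-\tau_j+\Lambda(1-t+\tau_j)^+\le1+(\Lambda-1)\tau_j.$$
Thus (2.2) holds for all points of $Y'$ with $t\le1+\kappa/2$.

Now let $y=(v,t)\in Y'$ with $t>1+\kappa/2$. Put $\rho=\kappa(L-t)/2$, so that $|v|\le\rho\le1$. Take $x=(0,\sigma)$ with
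$$\sigma\in I_t=[\,t-\rho-\kappa(\rho+\varepsilon)/4,\ t-\rho\,].$$
Then $\sigma\ge\kappa/8$, so $f_j(x)\le-3\le\ell(x)$ and $F_j(x)=\ell(x)$. Since $h(y-x)\le0$,
$$d(y,x)=t-\sigma\le2\rho+\varepsilon\le\kappa(L-\sigma)+\varepsilon.$$
Hence $F_j(x)+d(y,x)\le M_{F_j}+\varepsilon$.

The length of $I_t$ is at least $c(\varepsilon+\operatorname{dist}(L,I_t))$. So every $I_t$ contains one of the numbers $L-\varepsilon((1+c)^i-1)$, $i=0,1,\dots$. At most $C\log(1/\varepsilon)$ of these lie in $[0,L]$. The corresponding points of the axis, together with $z_j$, form an $\varepsilon$-certificate. □

*Remark 2.3.* The proof allows the method to know $M_f$ and the whole family. Part (a) compares the method and the certificate at the same accuracy. Part (b) shows that the exponent does not depend on this convention. For $\varepsilon=\lambda^{-n}$ there is an $\varepsilon$-certificate with $O(\log\lambda)$ points, yet even the accuracy $c\sqrt\varepsilon$ costs at least $c\lambda^{(n-2)/2}$ evaluations.

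To match this lower bound we need a covering theorem. For a convex body $A$ and $x\in A$, put
$$\mathcal M_A(x)=(A-x)\cap(x-A).$$
The set $x+\mathcal M_A(x)$ is the Macbeath region at $x$ [7]. The classical exponent in the approximation of convex bodies is $(n-1)/2$ ([4], [5]). The idea of counting Macbeath regions through products of primal and polar volumes is taken from work on that problem; see [1]. We show that a smaller exponent holds on the homothet $\frac12A$, because the polar regions then also lie in a thin boundary layer.

**Theorem 2.4.** *Let $A$ and $E=-E$ be convex bodies with $E\subset A\subset RE$, and let $0<\eta\le1$. Every set $S\subset\frac12A$ is covered by at most $C(n,\eta)R^{(n-2)/2}$ sets $x+\eta\mathcal M_A(x)$ with $x\in S$.*

*Proof.* In this proof the constants depend on $n$ and $\eta$. By John's theorem (see [15]), after a linear change of variables $B_2\subset A\subset\sqrt nRB_2$, where $B_2$ is the Euclidean unit ball. For $x\in\frac12A$ we then have $x+\frac12B_2\subset A$. So $S\cap B_2$ needs at most $C$ sets.

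Divide the rest of $S$ into the parts where $\rho/2<|x|\le\rho$, for $\rho=2,4,8,\dots$, $\rho\le2\sqrt nR$. It suffices to cover each part by $C\rho^{(n-2)/2}$ sets. Replacing $A$ by $A\cap2\rho B_2$ only shrinks $\mathcal M_A$. We may therefore assume that
$$B_2\subset A\subset2\rho B_2,\qquad S\subset\tfrac12A,\qquad|x|>\rho/2\ \text{ on }S.$$

We use a self-concordant barrier $F$ for $A$ whose parameter $\nu$ depends only on $n$ [11, Theorem 2.5.1]. For $x\in\operatorname{int}A$ put $\xi(x)=\nabla F(x)$. Let $E_x$ be the unit ball of the Euclidean norm $|u|_x=\langle\nabla^2F(x)u,u\rangle^{1/2}$. The following hold for $x,x'\in\operatorname{int}A$ [10, Theorems 4.1.5–4.1.7 and 4.2.4]:

- (B1) $x+E_x\subset A$;
- (B2) if $|x'-x|_x\le\gamma<1$, then $(1-\gamma)|u|_x\le|u|_{x'}\le|u|_x/(1-\gamma)$ for all $u$;
- (B3) $\langle\xi(x')-\xi(x),x'-x\rangle\ge|x'-x|_x^2/(1+|x'-x|_x)$;
- (B4) $\langle\xi(x),y-x\rangle\le\nu$ for all $y\in A$.

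For $y\in A$, apply (B3) with $x'=(x+y)/2$, and (B4) at $x'$. Since $t^2/(1+t)\ge t-1$, this gives
$$\langle\xi(x),y-x\rangle+|y-x|_x\le\beta:=2\nu+2.$$
Writing $E_x^\circ$ for the polar ellipsoid, we obtain
$$\langle\zeta,y-x\rangle\le\beta\qquad\text{for all }\zeta\in\xi(x)+E_x^\circ,\ y\in A.\tag{2.3}$$

Choose $x_1,x_2,\dots\in S$, for as long as possible, with $|x_j-x_i|_{x_i}>\eta$ whenever $i<j$. By (B1), $E_x\subset\mathcal M_A(x)$, so it suffices to bound the length of this sequence. Put $\gamma=\eta/5$ and
$$P_i=x_i+\gamma E_{x_i},\qquad P_i^*=\xi(x_i)+\gamma E_{x_i}^\circ.$$

The sets $P_i$ are pairwise disjoint. Indeed, by (B2), a common point of $P_i$ and $P_j$ would give $|x_j-x_i|_{x_i}\le\gamma+\gamma/(1-\gamma)^2<\eta$.

The sets $P_i^*$ are also pairwise disjoint. To see this, let $\mu>\eta$ be the larger of $|x_j-x_i|_{x_i}$ and $|x_j-x_i|_{x_j}$. A common point would give $\langle\xi(x_j)-\xi(x_i),x_j-x_i\rangle\le2\gamma\mu$. By (B3), this product is at least $\mu^2/(1+\mu)>\eta\mu/2$, a contradiction.

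Fix $\sigma\in\{\frac12,1,2,\dots\}$, and let $J$ be the set of indices with $\sigma\le\operatorname{dist}(x_i,\partial A)<2\sigma$. We use the following consequence of the monotonicity of surface area. If a convex body lies in a ball of radius $b$, its points within distance $t$ of its boundary have volume at most $Ctb^{n-1}$.

The distance to $\partial A$ is concave on $A$, and $P_i\subset A$ is symmetric about $x_i$. So for $i\in J$ this distance is at most $4\sigma$ on $P_i$. Hence
$$\sum_{i\in J}\operatorname{vol}P_i\le C\sigma\rho^{n-1}.\tag{2.4}$$

Now let $i\in J$ and $\zeta\in P_i^*$. The body $A$ contains $x_i+\sigma B_2$, $x_i+\frac12A$ and $0$. So (2.3) gives
$$\zeta\in G:=(\beta/\sigma)B_2\cap2\beta A^\circ,\qquad\langle\zeta,x_i\rangle\ge-\beta.$$
The point $\zeta+4\beta x_i/|x_i|^2$ has scalar product at least $3\beta$ with $x_i\in A$, so it lies outside $G$. Thus $\zeta$ is within $8\beta/\rho$ of $\partial G$, and
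$$\sum_{i\in J}\operatorname{vol}P_i^*\le C\rho^{-1}\sigma^{1-n}.\tag{2.5}$$

Finally, $\operatorname{vol}P_i\cdot\operatorname{vol}P_i^*=\gamma^{2n}(\operatorname{vol}B_2)^2$. The Cauchy–Schwarz inequality, (2.4) and (2.5) yield $|J|\le C(\rho/\sigma)^{(n-2)/2}$. Summing over $\sigma$ completes the proof. □

## 3. The sequential method

The method of [9] evaluates $f$ at a point $y$ where the upper bound is too large. We evaluate instead near the centroid of the set of centres whose balls of a given radius contain $y$. The resulting cells are then discarded or refined scale by scale, in the manner of [12] and [8].

Put $a=1/(n+1)$. For $s>0$ and $y\in Y$ define
$$W_s(y)=(Y+sB)\cap(y-sK),\qquad D_s(y)=W_s(y)-W_s(y),$$
and the *cell*
$$Q_s(y)=Y\cap\Big(y+\frac a2D_s(y)\Big).$$
Let $g_s(y)$ be the centroid of $W_s(y)$, and choose $x_s(y)\in Y$ with $\|x_s(y)-g_s(y)\|\le s$.

A convex body $W$ with centroid $g$ satisfies $g-W\subset n(W-g)$ (see [15]). Therefore
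$$g_s(y)+aD_s(y)\subset W_s(y).\tag{3.1}$$
Also $y+sB\subset W_s(y)$. Hence $D_s(y)$ contains both $2sB$ and $W_s(y)-y$.

Let $s_0$ be half the $\|\cdot\|$-diameter of $Y$, and let $Y_0=Y$. Stage $k=0,1,\dots$ uses the scale $s=s_k=2^{-k}s_0$ and has three steps.

1. Choose $y_1,y_2,\dots\in Y_k$, each outside the cells $Q_s(y_i)$ of its predecessors, until these cells cover $Y_k$. This process ends, because $D_s(y)\supset2sB$.
2. Evaluate $f$ at the points $x_i=x_s(y_i)$. Let $b_k$ be the largest value found so far.
3. *Retain* the indices $i$ with $f(x_i)+2s>b_k+\varepsilon$, and let $Y_{k+1}$ be the union of their cells. Stop if no index is retained.

The method does not use $\kappa$. We first show that the shapes $D_s(y)$ vary slowly.

**Lemma 3.1.** *Let $y,y'\in Y$, $s>0$ and $D=D_s(y)$.*

(a) *If $y'-y\in\alpha D$ with $\alpha>0$, then $D_s(y')\subset(1+\alpha/a)D$.*

(b) *If $y'\in Q_s(y)$, then $d(y',x_s(y))\le2s$ and $aD\subset D_s(y')\subset2D$.*

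(c) *If $\|y'-x_s(y)\|\le s$, then $y'-y\in2D$ and $\frac a3D\subset D_s(y')\subset\frac3aD$.*

(d) *$D\subset2D_{s/2}(y)$.*

*Proof.* Write $W=W_s(y)$ and $g=g_s(y)$. By (3.1),
$$g+aD\subset Y+sB,\qquad y-g+aD\subset sK.\tag{3.2}$$

(a) Let $t=a/(a+\alpha)$ and $w\in W_s(y')$. The point $w'=(1-t)g+tw$ lies in $Y+sB$. By (3.2),
$$y-w'=(1-t)\Big(y-g+\frac a\alpha(y-y')\Big)+t(y'-w)\in sK.$$
So $W$ contains a translate of $tW_s(y')$.

(b) By (3.2), $g+\frac a2D\subset W_s(y')$. This gives $aD\subset D_s(y')$ and $d(y',g)\le s$, whence $d(y',x_s(y))\le2s$. The remaining inclusion follows from (a).

(c) We have $y'-g\in2sB\subset D$ and $g-y\in D$. So $y'-y\in2D$, and (a) gives the upper inclusion. For $w\in W$, the point $w'=g+a(w-y)$ lies in $Y+sB$, and
$$y'-w'=(y'-g)+a(y-w)\in3sK.$$
Hence $y'+(w'-y')/3\in W_s(y')$. Thus $W_s(y')$ contains a translate of $\frac a3W$.

(d) By convexity, $\frac12(y+W)\subset W_{s/2}(y)$. □

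**Lemma 3.2.** *Let $C_0=5/(1-\kappa)$, $z\in Y$ and $0<r\le C_0s$. Then $Y\cap(z+rK)$ is covered by at most $C(1+\lambda r/s)^{(n-2)/2}$ cells $Q_s(u)$ with $u\in Y$.*

*Proof.* Translate so that $z=0$. Put $A_0=Y\cap rK$ and $A=A_0+sB$. Then
$$sB\subset A\subset(1+\lambda r/s)\,sB,\qquad A\subset(Y+sB)\cap(C_0+1)sK.$$
If $u\in A_0$ and $w\in A\cap(u-A)$, it follows that $u+(w-u)/(C_0+1)\in W_s(u)$. Since $A\cap(u-A)=u/2+\mathcal M_A(u/2)$, taking differences gives
$$2\mathcal M_A(u/2)\subset(C_0+1)D_s(u).$$

Apply Theorem 2.4 to $S=\frac12A_0$ with $\eta=a/(2C_0+2)$, and dilate by $2$. We obtain the required number of sets
$$u+2\eta\mathcal M_A(u/2)\subset u+\frac a2D_s(u),\qquad u\in A_0,$$
which cover $A_0$. □

**Theorem 3.3.** *Let $n\ge3$, let $p$ have asymmetry at most $\lambda$, and let $Y\subset\mathbb R^n$ be any convex body. If $\|f|_d\le\kappa<1$ and $\varepsilon>0$, the method above stops with (1.1) satisfied after at most*
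$$C(n,\kappa)\,\lambda^{(n-2)/2}\,N(f,\varepsilon)$$
*evaluations.*

*Proof.* By Lemma 3.1(b) and induction, after stage $k$ the set $Z$ of evaluated points satisfies $U_Z\le b_k+\varepsilon$ on $Y\setminus Y_{k+1}$. No index is retained once $2s_k\le\varepsilon$. So the method stops, and (1.1) then holds.

We shall use the following packing principle.

(P) *Let $E=-E$ be a convex body, $u\in\mathbb R^n$ and $\alpha\ge1$. At most $C(n,\alpha)$ of the points $y_i$ of one stage satisfy both $y_i\in u+\alpha E$ and $E\subset\alpha D_s(y_i)$.*

Indeed, by step 1 the difference of two such points lies outside $\frac a{2\alpha}E$, and a comparison of volumes applies.

Let $H_k$ be the number of indices retained at stage $k$. We first bound the number of evaluations in terms of the $H_k$.

At stage $0$ we have $Y-y\subset2s_0B\subset D_{s_0}(y)$ for all $y\in Y$. Fix $u\in Y$. Lemma 3.1(a) and (P), with $E=D_{s_0}(u)$, show that this stage makes at most $C$ evaluations.

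If $y$ lies in a retained cell $Q_s(y_i)$, then $D_{s/2}(y)\supset\frac a2D_s(y_i)$ by Lemma 3.1(b) and (d). By (P), with $E=D_s(y_i)$, the next stage chooses at most $C$ points in this cell. So the total number of evaluations is at most
$$C\Big(1+\sum_kH_k\Big).\tag{3.3}$$

Fix a smallest $\varepsilon$-certificate $Z^*$. Let $i$ be retained at stage $k$, and write $s=s_k$. Then $\varepsilon<2s$. We have $f\le b_k+2s$ on $Y_k$ and $f\le b_k+\varepsilon$ elsewhere, so $M_f\le b_k+2s$. It follows that
$$r(x_i)=M_f+\varepsilon-f(x_i)<4s.$$

Since $s\le s_0$ and $Y$ is convex, there is a segment $L_i\subset Y$ of $\|\cdot\|$-length $s$ with endpoint $x_i$. On this segment $r\le5s$. Say that $z\in Z^*$ *serves* $i$ if $z+r(z)K$ meets $L_i$. In that case $r(z)\le C_0s$, by (1.2). The balls of the points serving $i$ cover $L_i$, and their diameters are at most $2\lambda r(z)$. Therefore
$$\sum_{z\text{ serves }i}\min\{1,\lambda r(z)/s\}\ge\frac12.\tag{3.4}$$

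Next we show that any cell $Q_s(u)$ meets at most $C$ of the segments $L_i$ of stage $k$. Let $x'\in L_i\cap Q_s(u)$. By Lemma 3.1(b) and (c),
$$D_s(y_i)\supset\frac a3D_s(x')\supset\frac{a^2}3D_s(u),$$
$$y_i-x'\in2D_s(y_i)\subset\frac6aD_s(x')\subset\frac{12}aD_s(u).$$
Also $x'-u\in\frac a2D_s(u)$. So (P) applies with $E=D_s(u)$, which proves the claim.

Together with Lemma 3.2, this shows that each $z$ serves at most $C(1+\lambda r(z)/s)^{(n-2)/2}$ indices of stage $k$. Put $t_k(z)=\lambda r(z)/s_k$. Summing (3.4) over all retained indices and all stages, we get
$$\sum_kH_k\le C\sum_{z\in Z^*}\ \sum_{k:\,t_k(z)\le C_0\lambda}\min\{1,t_k(z)\}\,\big(1+t_k(z)\big)^{(n-2)/2}.$$
For fixed $z$, the numbers $t_k(z)$ form a geometric progression with ratio $2$. The terms with $t_k(z)\le1$ contribute at most $C$. Since $n\ge3$, the others contribute at most $C\lambda^{(n-2)/2}$. By (3.3), the proof is complete. □

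*Remark 3.4.* Fix $n\ge3$ and $\kappa$. For a given method, take the supremum of its expected cost divided by $N(f,\varepsilon)$, over all norms of asymmetry at most $\lambda$, all convex bodies, all $f$ with $\|f|_d\le\kappa$ and all $\varepsilon>0$. By Theorems 2.2(a) and 3.3, the infimum of this quantity over all methods has order $\lambda^{(n-2)/2}$, with or without randomization. By Theorem 2.1, it has order $\lambda^n$ for the method of [9] with the worst starting point. For bounded $\lambda$, the lower estimates hold because the cost is at least $N(f,\varepsilon)$. These statements count evaluations of $f$ only, not the work of computing cells and centroids.

*Remark 3.5.* In the upper bound, the assumption $n\ge3$ was used only to sum three geometric series, over $\sigma$, $\rho$ and $k$. For $n=2$ each of them gives a logarithm instead, and the same proof bounds the cost by $C\log^3(2\lambda)\,N(f,\varepsilon)$. The method of [9] can lose a factor of order $\lambda^2$ in this case. We do not claim that the power of the logarithm is optimal.
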